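\documentclass[draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\setO}{\mathcal{O}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\He}{\mathrm{H}}
\newcommand{\Tr}{\mathrm{T}}
\newcommand{\Npost}{N_0^{\mathrm{post}}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bH}{\mb H}
\newcommand{\bh}{\mb h}
\newcommand{\bn}{\mb n}
\newcommand{\bs}{\mb s}
\newcommand{\by}{\mb y}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{A Short Proof of the Optimality of LAMA\\ in Large MIMO}
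\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
LAMA is a data detector for large multiple-input multiple-output (MIMO) systems that is based on approximate message passing. Jeon, Ghods, Maleki, and Studer showed that it reaches the error rate of the individually optimal (IO) detector whenever its state evolution has a single fixed point. Their argument combines a quoted state-evolution theorem, a quoted theorem on sparse channel matrices, and an assumption that connects the two. We give a short proof that needs none of these inputs. It works directly with the dense complex Gaussian channel and covers every finite constellation, every prior on it, and every system ratio and noise variance with a single fixed point. One integration by parts shows that the inner product of two posterior samples of the \emph{noise} is nearly determined by the received data. Removing a single stream then yields both the decoupling of the IO detector and its fixed-point equation. State evolution is proved as well, by a short induction. No free energy, interpolation, or perturbation of the model is involved.
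\end{abstract}

\section{Introduction}

A receiver with $M$ antennas observes $\by=\bH\bs+\bn$ and must decide on each of the $K$ symbols in $\bs\in\setO^K$. Here, $\setO$ is a finite constellation, $\bH\in\C^{M\times K}$ is a known channel matrix, and $\bn$ is Gaussian noise. The symbol error rate is minimized by the individually optimal (IO) rule
\begin{align*}
(\mathrm{IO})\quad s_\ell^{\mathrm{IO}}=\argmax_{a\in\setO}\,\pi_\ell(a),\qquad \pi_\ell(a)=\Pr[s_\ell=a\mid\by,\bH],
\end{align*}
whose direct evaluation involves exponentially many terms.

Jeon, Ghods, Maleki, and Studer \cite{JGMS} proposed the iterative detector LAMA, which needs two matrix-vector products per iteration. Their main result \cite[Sec.~IV-C]{JGMS} is that LAMA decouples a large system into additive white Gaussian noise (AWGN) channels and attains the IO error rate, provided that a scalar fixed-point equation has only one solution. We prove this result, stated below as Theorem~\ref{thm:main}, from first principles.

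\subsection{Application Examples}

The model describes the uplink of a massive multi-user MIMO system with Rayleigh fading. It also describes code-division multiple access (CDMA) with $K$ users and Gaussian spreading sequences of length $M$. Without noise, it is the problem of solving random linear equations over a finite alphabet.

\subsection{Relevant Prior Results}

Tanaka \cite{Tanaka} and Guo and Verd\'u \cite{GV} used the replica method to predict that the IO detector decouples, and found its fixed-point equation. For sparse matrices and a single fixed point, this was proved by Montanari and Tse \cite{MT} and by Wang and Guo \cite{WG}. For dense real Gaussian matrices, the predicted mutual information and minimum mean-squared error (MMSE) were established in \cite{RP,BMDK,BKMMZ}. Posterior marginals of dense real models are studied in \cite{CFLM,SS}.

Approximate message passing (AMP) goes back to \cite{Kabashima,DMM}. Bayati and Montanari \cite{BM} proved its state evolution for real matrices with the conditioning technique of Bolthausen \cite{Bolthausen}. Li and Wei \cite{LW} and Reeves \cite{Reeves} later recast this technique as an explicit coupling. Section~\ref{sec:prior} specifies what we take from these works.

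\subsection{Contributions}

The optimality statement is that of \cite{JGMS}; our contribution is its proof.
\begin{itemize}
\item We show in three short steps that an exact posterior marginal is asymptotically that of an AWGN channel whose noise variance solves the fixed-point equation. This holds at every positive noise variance, however many fixed points there are.
\item We prove complex state evolution (cSE) for LAMA, including its data-dependent variance update and a possible mismatch in the noise variance.
\item We deduce optimality without assumption (A3) of \cite{JGMS}, and recover the exact recovery threshold and all optimality regimes given there.
\end{itemize}

\subsection{Notation}

Vectors and matrices are set in boldface. The superscripts $*$, $\Tr$, and $\He$ denote conjugate, transpose, and conjugate transpose. We write $\|\cdot\|$ for the Euclidean norm and $\langle\mb x\rangle$ for the mean of the entries of $\mb x$. Scalar functions act on vectors entry by entry. A complex vector or matrix is \emph{standard} if its entries are i.i.d.\ $\CN(0,1)$. A \emph{posterior sample} of $X$ given $\D$ is a variable that, conditionally on $\D$, is an independent copy of $X$. The dimensions $K$ and $M$ are called $M_{\mathrm T}$ and $M_{\mathrm R}$ in \cite{JGMS}.

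\subsection{Paper Outline}

Section~\ref{sec:lama} describes LAMA and its state evolution. Section~\ref{sec:opt} analyzes the IO detector and states the optimality results. Section~\ref{sec:prior} compares the proof with earlier ones, and Section~\ref{sec:concl} concludes. The appendices contain the proofs.

\section{LAMA and Its State Evolution}\label{sec:lama}

\subsection{System Model and Assumptions}

Let $\setO\subset\C$ be finite, with at least two points and prior probabilities $p_a>0$. The entries of $\bs$ are i.i.d.\ with this prior, those of $\bH$ are i.i.d.\ $\CN(0,1/M)$, and those of $\bn$ are i.i.d.\ $\CN(0,N_0)$ with $N_0\ge0$. The three are independent. All decision rules break ties by a fixed order on $\setO$.

\begin{defi}
The \emph{large-system limit} is $K\to\infty$ with $K/M\to\beta\in(0,\infty)$, while the prior and $N_0$ stay fixed.
\end{defi}

Unlabeled limits are taken in this sense. The reference model is the scalar channel $S+\sigma Z$, where $S$ follows the prior and $Z\sim\CN(0,1)$ is independent of $S$. For $\theta>0$, define $\mb w=(w_a)_{a\in\setO}$ and the associated mean and variance by
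\begin{align*}
w_a(z,\theta)=\frac{p_ae^{-|z-a|^2/\theta}}{\sum_{b\in\setO}p_be^{-|z-b|^2/\theta}},\qquad
\mathsf F=\sum_{a\in\setO}a\,w_a,\qquad
\mathsf G=\sum_{a\in\setO}|a-\mathsf F|^2w_a .
\end{align*}
These functions are smooth and bounded, and $\mathsf G>0$. Put
\begin{align*}
\Psi(\sigma^2,\gamma^2)=\E\,|\mathsf F(S+\sigma Z,\gamma^2)-S|^2,\qquad
\Phi(\sigma^2,\gamma^2)=\E\,\mathsf G(S+\sigma Z,\gamma^2).
\end{align*}
Since $\mb w(S+\sigma Z,\sigma^2)$ is the posterior of $S$, the scalar channel has MMSE and optimal error rate
\begin{align*}
\Psi(\sigma^2):=\Psi(\sigma^2,\sigma^2)=\Phi(\sigma^2,\sigma^2),\qquad
P_{\mathrm e}(\sigma^2):=1-\E\max_a w_a(S+\sigma Z,\sigma^2).
\end{align*}
Set $\Psi(0)=P_{\mathrm e}(0)=0$. Both functions are then continuous on $[0,\infty)$ by dominated convergence, because $w_S(S+\sigma Z,\sigma^2)\to1$ as $\sigma\to0$. The function $\Psi(\sigma^2)$ is at most $\Var S$, and it is nondecreasing because a receiver can always add noise. For $\sigma^2>0$, it can be differentiated under the expectation.

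\subsection{The LAMA Algorithm}

Let $\Npost\ge0$ be the noise variance that the receiver postulates.

\begin{alg}[LAMA {\cite[Alg.~2]{JGMS}}]
Start from $\hat\bs^1=\E[S]\mb 1$, $\mb r^1=\by-\bH\hat\bs^1$, and $\theta_1=\Npost+\beta\Var S$. For $t=1,2,\ldots$, compute
\begin{align*}
\mb z^t&=\hat\bs^t+\bH^\He\mb r^t, &
\hat\bs^{t+1}&=\mathsf F(\mb z^t,\theta_t),\\
\kappa_t&=\beta\langle\mathsf G(\mb z^t,\theta_t)\rangle/\theta_t, &
\theta_{t+1}&=\Npost+\kappa_t\theta_t,\\
\mb r^{t+1}&=\by-\bH\hat\bs^{t+1}+\kappa_t\mb r^t .
\end{align*}
The hard decisions are $\dot s^t_\ell=\argmax_a w_a(z^t_\ell,\theta_t)$.
\end{alg}

In the notation of \cite{JGMS}, $\theta_t=\Npost(1+\tau^t)$. Written in terms of $\theta_t$, the recursion is also well defined for $\Npost=0$.

\subsection{cSE: LAMA Decouples the MIMO System}

LAMA uses $\bH$ only through a few products. The next lemma expresses all of them through two thin Gaussian matrices. It is a rectangular, complex form of the coupling in \cite{Reeves}, and is proved in Appendix~\ref{app:queries}.

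\begin{lem}\label{lem:queries}
Let $T\le\min\{K,M\}$. Suppose that $\bH\mb e^1,\bH^\He\mb r^1,\ldots,\bH\mb e^T,\bH^\He\mb r^T$ are computed in this order, each $\mb e^t$ and $\mb r^t$ being a function of $\bs$, $\bn$, and the earlier products. Let $\bm\Xi$ be an independent standard $T\times T$ matrix. Then
\begin{align}\label{eq:coupling}
\sqrt M\,\bH\mb V=\mb A+\mb U(\mb B^\He\mb V-\bm\Xi),\qquad
\sqrt M\,\bH^\He\mb U=\mb B+\mb V(\mb A^\He\mb U-\bm\Xi^\He)
\end{align}
for some $\mb U,\mb A\in\C^{M\times T}$ and $\mb V,\mb B\in\C^{K\times T}$ with the following properties. The matrices $\mb U$ and $\mb V$ have orthonormal columns, and their ranges contain all $\mb r^t$ and all $\mb e^t$, respectively. The matrices $\mb A$ and $\mb B$ are standard, and $\mb A,\mb B,\bs,\bn$ are independent.
\end{lem}

The cSE recursion starts from $\sigma_1^2=N_0+\beta\Var S$ and $\gamma_1^2=\Npost+\beta\Var S$, and reads
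\begin{align}\label{eq:cse}
\sigma_{t+1}^2=N_0+\beta\Psi(\sigma_t^2,\gamma_t^2),\qquad
\gamma_{t+1}^2=\Npost+\beta\Phi(\sigma_t^2,\gamma_t^2).
\end{align}
All $\gamma_t^2$ are positive. Appendix~\ref{app:cse} derives the following result from Lemma~\ref{lem:queries} and the law of large numbers.

\begin{thm}\label{thm:cse}
Fix $t$. Almost surely, the empirical distribution of the pairs $(s_\ell,z^t_\ell)$ converges weakly to the law of $(S,S+\sigma_tZ)$, and
\begin{align*}
\theta_t\to\gamma_t^2,\qquad \|\mb r^t\|^2/M\to\sigma_t^2,\qquad \|\hat\bs^{t+1}-\bs\|^2/K\to\Psi(\sigma_t^2,\gamma_t^2).
\end{align*}
\end{thm}

The streams are exchangeable, so any fixed number of them are distributed as draws without replacement from this empirical distribution. In the limit, they see independent AWGN channels with noise variance $\sigma_t^2$.

\section{Optimality of LAMA}\label{sec:opt}

From now on, $\Npost=N_0$. Then $\gamma_t=\sigma_t$ for all $t$, and the fixed points of \eqref{eq:cse} are the solutions in $[0,\infty)$ of
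\begin{align}\label{eq:fp}
\sigma^2=N_0+\beta\Psi(\sigma^2).
\end{align}

\subsection{The IO Data Detector Decouples the MIMO System}

Our analysis of the IO detector rests on an inequality that holds for an arbitrary bounded signal in Gaussian noise; see Appendix~\ref{app:overlap} for the proof.

\begin{lem}\label{lem:overlap}
Let $\by=\mb x+\bn$ in $\mathbb R^d$, where $\mb x$ is bounded and $\bn\sim\mathcal N(\mb 0,\mb I_d)$ is independent of $\mb x$. Let $\hat\bn=\E[\bn\mid\by]$, and let $\bn'$ be a posterior sample of $\bn$ given $\by$. Then
\begin{align*}
\E\big[(\bn^\Tr\bn'-\|\hat\bn\|^2)^2\big]\le10\,d^{3/2}.
\end{align*}
\end{lem}

The trivial bound has order $d^2$, and any improvement on that order is enough for us. Indeed, the likelihood ratios of stream~1 are posterior averages of exponentials of $\bh^\He\bn$, where $\bh$ is the first column of $\bH$. Their second moments over $\bh$ are governed by the inner product of two posterior samples. Lemma~\ref{lem:overlap} therefore lets us replace the noise by its posterior mean, and what remains is the likelihood ratio of an AWGN channel. Appendix~\ref{app:io} carries this out and obtains the following.

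\begin{thm}\label{thm:io}
Let $N_0>0$. For each system size, there are random variables $\hat\sigma>0$ and $Z\sim\CN(0,1)$, with $s_1,\hat\sigma,Z$ independent, such that
\begin{align*}
\E\,\|\bm\pi_1-\mb w(s_1+\hat\sigma Z,\hat\sigma^2)\|_1\to0
\end{align*}
and the distance from $\hat\sigma^2$ to the set of solutions of \eqref{eq:fp} tends to zero in probability.
\end{thm}

\subsection{When Is LAMA Individually Optimal?}

Both detectors thus reduce to AWGN channels governed by \eqref{eq:fp}. If there is only one solution, the two channels coincide. This gives the main theorem, which is proved in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
Let $\Npost=N_0\ge0$, and suppose that \eqref{eq:fp} has exactly one solution $\sigma_\star^2$. Then the decoupled noise variance $\sigma_t^2$ of LAMA decreases to $\sigma_\star^2$, and for every stream $\ell$,
\begin{align}\label{eq:ser}
\lim_{t\to\infty}\lim_{K\to\infty}\Pr[\dot s^t_\ell\ne s_\ell]
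=\lim_{K\to\infty}\Pr[s^{\mathrm{IO}}_\ell\ne s_\ell]=P_{\mathrm e}(\sigma_\star^2).
\end{align}
Moreover, the soft outputs of LAMA approach the exact marginals:
\begin{align}\label{eq:soft}
\lim_{t\to\infty}\limsup_{K\to\infty}\E\,\|\mb w(z^t_\ell,\theta_t)-\bm\pi_\ell\|^2=0 .
\end{align}
\end{thm}

Theorems~\ref{thm:cse} and~\ref{thm:main} contain \cite[Cor.~4]{JGMS} and the optimality conclusion drawn from it.

\subsection{Exact Recovery Without Noise}

The exact recovery threshold of \cite{JGMS} is $\beta^{\max}_\setO=\inf_{x>0}x/\Psi(x)$. If $N_0=0$ and $\beta<\beta^{\max}_\setO$, then zero is the only solution of \eqref{eq:fp}. Theorems~\ref{thm:cse} and~\ref{thm:main} therefore give \cite[Thm.~5]{JGMS}.

\begin{cor}
Let $\Npost=N_0=0$ and $\beta<\beta^{\max}_\setO$. Then the mean-squared error and the symbol error rate of LAMA vanish as $K\to\infty$ and then $t\to\infty$.
\end{cor}

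\subsection{Optimality Regimes With Noise}

Following \cite{JGMS}, let $\beta^{\min}_\setO=1/\sup_{x>0}\Psi'(x)$. Let $N_0^{\min}(\beta)$ and $N_0^{\max}(\beta)$ be the infimum and supremum of $x-\beta\Psi(x)$ over all $x>0$ with $\beta\Psi'(x)=1$. The next result, proved in Appendix~\ref{app:regimes}, covers the regimes marked optimal in \cite[Table~I]{JGMS}.

\begin{cor}\label{cor:regimes}
Let $\Npost=N_0>0$. Theorem~\ref{thm:main} applies if $\beta<\beta^{\min}_\setO$, if $N_0<N_0^{\min}(\beta)$, or if $N_0>N_0^{\max}(\beta)$.
\end{cor}

\subsection{The Large-Sparse Limit}

In \cite{JGMS}, the IO detector is analyzed for a different ensemble. Each entry of $\bH$ is active independently with probability $\Gamma/K$. A column with $k$ active entries has i.i.d.\ $\CN(0,1/k)$ values there and zeros elsewhere. The \emph{large-sparse limit} is the large-system limit followed by $\Gamma\to\infty$. Assumption (A3) of \cite{JGMS} postulates that cSE also describes LAMA in this limit.

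Theorem~\ref{thm:main} needs neither this ensemble nor (A3). The same proof nevertheless covers that formulation, as Appendix~\ref{app:sparse} shows.

\begin{cor}\label{cor:sparse}
Theorem~\ref{thm:io} holds in the large-sparse limit. Under (A3), so does Theorem~\ref{thm:main}.
\end{cor}

\section{The Proof and Prior Art}\label{sec:prior}

\subsection{Analysis of the IO Data Detector}

The main simplification is in Theorem~\ref{thm:io}. The argument of \cite{JGMS} quotes the sparse-graph analysis of \cite{WG} and does not treat the IO detector for dense matrices. For dense real matrices, AMP is shown to attain the MMSE in \cite{BMDK} by means of interpolation, spatial coupling, a perturbing side channel, and concentration of the free energy. Adaptive interpolation \cite{BKMMZ} avoids spatial coupling but keeps the other three tools. The area argument of \cite{MT} is shorter, but it integrates over a range of noise levels and requires that no phase transition lie on the way.

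Closest to Theorem~\ref{thm:io} are two direct derivations of the fixed-point equation. Reeves and Pfister \cite[Thm.~3]{RP} show that the MMSE satisfies it after integration over the measurement ratio. They use increments of the mutual information, concentration of the information density, and a Gaussian approximation for each new measurement. S\'aenz and Sur \cite{SS} find the posterior marginals by removing both a variable and an observation. They assume a strongly log-concave prior, which excludes constellations.

Our proof is shorter for three reasons. First, Lemma~\ref{lem:overlap} holds at the given noise level, so nothing is perturbed or averaged over a parameter. Second, the effective noise variance is allowed to be random, so no concentration with respect to $\bH$ and $\bs$ has to be proved beforehand. Third, the fixed-point equation follows from the same removed stream that gives the marginal, so no antenna is removed. Since we obtain the marginal itself, the error rate follows at once. The free-energy methods do prove something that we do not: they select the correct fixed point when there are several. Theorem~\ref{thm:main} does not require this.

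The individual tools have precedents. The second-moment computation in Appendix~\ref{app:io} is a standard device of the cavity method \cite{Talagrand}. Lemma~\ref{lem:overlap} uses Stein's identity \cite{Stein} and is related to the formula for the derivative of the MMSE \cite{GWSV}. An identity that links the squared Frobenius norm of the posterior covariance to fluctuations of the noise energy also appears in work on diffusion models \cite[Lem.~D.2]{Diffusion}.

\subsection{Analysis of LAMA}

The idea behind Lemma~\ref{lem:queries} belongs to \cite{Bolthausen,BM,LW,Reeves}, and the relation between $\mathsf G$ and the derivative of $\mathsf F$ is \cite[Lem.~2]{JGMS}; we reprove both. Our induction tracks only the lengths of the coefficient vectors in the orthonormal bases and handles their directions by compactness. It therefore needs no covariances between iterations, no matrix inverses, and no nondegeneracy condition.

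\section{Conclusions}\label{sec:concl}

We have proved that LAMA is individually optimal whenever its fixed point is unique, using only Bayes' rule, elementary properties of Gaussian vectors, and basic limit theorems. The proof applies to the dense complex channel for which the algorithm was designed. It would be interesting to find an equally short argument that determines which solution the IO detector selects when \eqref{eq:fp} has several.

\appendices

\section{Proof of Lemma~\ref{lem:queries}}\label{app:queries}

Let $\mb X=\sqrt M\,\bH$. Apply the Gram--Schmidt process to $\mb e^1,\mb e^2,\ldots$ to get the columns $\mb v_t$ of $\mb V$, and to $\mb r^1,\mb r^2,\ldots$ to get the columns $\mb u_t$ of $\mb U$. If a vector lies in the span of the earlier columns, choose a new orthogonal unit vector by a fixed rule. Let $\mb P_t$ and $\mb Q_t$ project onto the spans of $\mb u_1,\ldots,\mb u_t$ and of $\mb v_1,\ldots,\mb v_t$, with $\mb P_0=\mb 0$. Define the columns of $\mb A$ and $\mb B$ by
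\begin{align*}
\mb a_t=(\mb I-\mb P_{t-1})\mb X\mb v_t+\sum_{j<t}\Xi_{jt}\mb u_j,\qquad
\mb b_t=(\mb I-\mb Q_t)\mb X^\He\mb u_t+\sum_{j\le t}\Xi_{tj}^*\mb v_j .
\end{align*}
The number $\mb b_j^\He\mb v_t$ equals $\mb u_j^\He\mb X\mb v_t$ for $j<t$ and $\Xi_{jt}$ for $j\ge t$. This gives column $t$ of the first identity in \eqref{eq:coupling}. Likewise, $\mb a_j^\He\mb u_t$ equals $\mb v_j^\He\mb X^\He\mb u_t$ for $j\le t$ and $\Xi_{tj}^*$ for $j>t$, which gives the second.

Now reveal $(\bs,\bn)$ and then $\mb X\mb v_1,\mb X^\He\mb u_1,\mb X\mb v_2,\ldots$ in turn. With each product, reveal the entries of $\bm\Xi$ that occur in the corresponding $\mb a_t$ or $\mb b_t$; no entry occurs twice. At every stage, the past determines the next direction. Let $\mb P$ and $\mb Q$ project onto the directions used so far. We claim that, given the past, the block $(\mb I-\mb P)\mb X(\mb I-\mb Q)$ is a standard matrix in orthonormal bases of the ranges of $\mb I-\mb P$ and $\mb I-\mb Q$.

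This is true at the start. By unitary invariance, we may take the next direction to be a basis vector. The next product then consists of a part that is already known and one column or row of the block. The rest of the block is independent of that column or row, which proves the claim by induction.

Hence, given the past, the first term of $\mb a_t$ is standard on the range of $\mb I-\mb P_{t-1}$. The second term is independent of it and standard on the range of $\mb P_{t-1}$. So $\mb a_t$ is standard and independent of the past. The same argument applies to $\mb b_t$. \qed

\section{Proof of Theorem~\ref{thm:cse}}\label{app:cse}

With $\mb e^t=\bs-\hat\bs^t$, LAMA satisfies
\begin{align}\label{eq:err}
\mb r^1=\bn+\bH\mb e^1,\qquad
\mb z^t=\bs-\mb e^t+\bH^\He\mb r^t,\qquad
\mb r^{t+1}=\bn+\bH\mb e^{t+1}+\kappa_t\mb r^t .
\end{align}
Apply Lemma~\ref{lem:queries} with $T$ larger than the iteration of interest, using the same $\bm\Xi$ for all system sizes. Write $\mb e^t=\sqrt M\,\mb V\mb x_t$ and $\mb r^t=\sqrt M\,\mb U\mb c_t$ with $\mb x_t,\mb c_t\in\C^T$. Let $\mb u\simeq\mb v$ mean $\|\mb u-\mb v\|=o(\sqrt M)$. As long as $\mb x_t$, respectively $\mb c_t$, stays bounded, \eqref{eq:coupling} gives
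\begin{align}\label{eq:act}
\bH\mb e^t\simeq\mb A\mb x_t+\sqrt M\,\mb U\,\frac{\mb B^\He\mb e^t}{M},\qquad
\bH^\He\mb r^t\simeq\mb B\mb c_t+\sqrt M\,\mb V\,\frac{\mb A^\He\mb r^t}{M}.
\end{align}

Let $\mb g_\ell$ be row $\ell$ of $\mb B$, and let $\mb g$ be a standard row vector independent of $S$. Almost surely, the empirical distribution of $(s_\ell,\mb g_\ell)$ converges weakly to the law of $(S,\mb g)$, and
\begin{gather*}
\mb A^\He\mb A/M\to\mb I,\qquad \mb A^\He\bn/M\to\mb 0,\qquad \|\bn\|^2/M\to N_0,\\
\mb B^\He\mb B/K\to\mb I,\qquad \mb B^\He\mb e^1/M\to\mb 0,\qquad \|\mb e^1\|^2/M\to\beta\Var S .
\end{gather*}
Indeed, these statements concern countably many averages of i.i.d.\ variables with finite fourth moments. The Borel--Cantelli lemma thus applies however the systems of different sizes are coupled. We fix an outcome with these properties; the rest of the proof is deterministic.

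We show by induction that
\begin{align}\label{eq:ind}
\mb r^t\simeq\bn+\mb A\mb x_t,\qquad \|\mb x_t\|^2\to\sigma_t^2-N_0,\qquad \theta_t\to\gamma_t^2 .
\end{align}
For $t=1$, this follows from \eqref{eq:err}, \eqref{eq:act}, and the limits above. Assume it for some $t<T$. Then
\begin{align*}
\|\mb c_t\|^2=\|\mb r^t\|^2/M\to\sigma_t^2,\qquad \mb A^\He\mb r^t/M=\mb x_t+o(1).
\end{align*}
By \eqref{eq:act}, $\bH^\He\mb r^t\simeq\mb B\mb c_t+\mb e^t$, and so $\mb z^t\simeq\bs+\mb B\mb c_t$. It follows that
\begin{align}\label{eq:emp}
\frac1K\sum_{\ell=1}^K\psi(s_\ell,\mb g_\ell,z^t_\ell,\theta_t)
=\E_{S,\mb g}\,\psi(S,\mb g,S+\mb g\mb c_t,\gamma_t^2)+o(1)
\end{align}
for every continuous $\psi$ that is bounded by a constant times $1+\|\mb g\|$. To check \eqref{eq:emp}, it suffices by compactness to consider a subsequence of system sizes on which $\mb c_t$ has a limit $\mb c$. There, $\mb z^t\simeq\bs+\mb B\mb c$, so the empirical distribution of the four arguments converges weakly to the law of $(S,\mb g,S+\mb g\mb c,\gamma_t^2)$. The boundedness of $\mb B^\He\mb B/K$ provides uniform integrability.

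Since $\mb g\mb c_t\sim\CN(0,\|\mb c_t\|^2)$, relation \eqref{eq:emp} gives the asserted weak convergence at iteration $t$, as well as
\begin{align*}
\|\mb e^{t+1}\|^2/K\to\Psi(\sigma_t^2,\gamma_t^2),\qquad
\kappa_t\to\beta\Phi(\sigma_t^2,\gamma_t^2)/\gamma_t^2 .
\end{align*}
These imply the last two parts of \eqref{eq:ind} for $t+1$.

For the first part, let $\partial=\frac12(\partial_{\re z}-i\,\partial_{\operatorname{Im}z})$. Differentiation gives $\partial w_a=w_a(a-\mathsf F)^*/\theta$, and hence $\partial\mathsf F=\mathsf G/\theta$. Gaussian integration by parts reads $\E[\mb g^\He f(\mb g\mb c)]=\mb c\,\E[\partial f(\mb g\mb c)]$ for smooth $f$ with bounded derivatives. One more use of \eqref{eq:emp} now yields
\begin{align*}
\frac{\mb B^\He\mb e^{t+1}}M
=\beta\,\E_{S,\mb g}\big[\mb g^\He\big(S-\mathsf F(S+\mb g\mb c_t,\gamma_t^2)\big)\big]+o(1)
=-\kappa_t\mb c_t+o(1).
\end{align*}
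By \eqref{eq:act}, $\bH\mb e^{t+1}\simeq\mb A\mb x_{t+1}-\kappa_t\mb r^t$. The last term cancels in \eqref{eq:err}, leaving $\mb r^{t+1}\simeq\bn+\mb A\mb x_{t+1}$. This completes the induction, and all assertions of the theorem were obtained along the way. \qed

\section{Proof of Lemma~\ref{lem:overlap}}\label{app:overlap}

Let $\bm\epsilon=\bn-\hat\bn$, $\bm\epsilon'=\bn'-\hat\bn$, and $\mb C=\Cov(\bn\mid\by)=\Cov(\mb x\mid\by)$. Then
\begin{align*}
\bn^\Tr\bn'-\|\hat\bn\|^2=\bm\epsilon^\Tr\bm\epsilon'+\bm\epsilon^\Tr\hat\bn+\hat\bn^\Tr\bm\epsilon',
\end{align*}
and the three terms are orthogonal given $\by$. The quantity to be bounded is therefore
\begin{align*}
\Delta=\E[\tr(\mb C^2)+2\hat\bn^\Tr\mb C\hat\bn].
\end{align*}
Differentiating Bayes' formula shows that $\E[\mb x\mid\by]$ has Jacobian $\mb C$. For fixed $\mb x$, the vectors $\bm\epsilon=\E[\mb x\mid\by]-\mb x$ and $\hat\bn$ are thus functions of $\bn$ with the bounded Jacobians $\mb C$ and $\mb I-\mb C$. Let $f=\frac12\|\bm\epsilon\|^2-\|\hat\bn\|^2$. Integrating by parts in $\bn$ and then conditioning on $\by$, we find
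\begin{align*}
\E[(\|\bn\|^2-d)f]=\E[\bn^\Tr\nabla f]
=\E[\bn^\Tr\mb C\bm\epsilon-2\bn^\Tr(\mb I-\mb C)\hat\bn]
=\Delta-2\,\E\|\hat\bn\|^2 .
\end{align*}
Jensen's inequality gives $\E\|\hat\bn\|^2\le d$ and $\E\|\hat\bn\|^4\le\E\|\bn\|^4\le3d^2$. Hence $\E\|\bm\epsilon\|^4\le16\cdot3d^2$ and $(\E f^2)^{1/2}\le3\sqrt3\,d$. Since $\|\bn\|^2$ has mean $d$ and variance $2d$, the Cauchy--Schwarz inequality gives
\begin{align*}
\Delta\le2d+\sqrt{2d}\cdot3\sqrt3\,d\le10\,d^{3/2}.\tag*{\qedsymbol}
\end{align*}

\section{Proof of Theorem~\ref{thm:io}}\label{app:io}

Dividing $\by$ and $\setO$ by $\sqrt{N_0}$ divides the solutions of \eqref{eq:fp} by $N_0$, so we may take $N_0=1$. Write $S=s_1$ and $\bm\pi=\bm\pi_1$, and split $\bH=[\,\bh\;\;\bH_-]$ into its first column and the rest. For vectors in $\C^M$, let $\mb u\cdot\mb v=\re(\mb u^\He\mb v)/M$. We compare the data $\D=(\by,\bH)$ with the enlarged data $\D_1=(\by,\bH,S)$, and put
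\begin{align*}
\hat\bn=\E[\bn\mid\D],\qquad \rho=\hat\bn\cdot\hat\bn,\qquad
\mb m=\E[\bn\mid\D_1],\qquad \rho_1=\mb m\cdot\mb m .
\end{align*}
Let $(S',\bn')$ be a posterior sample of $(S,\bn)$ given $\D$, and let $\tilde\bn$ be a posterior sample of $\bn$ given $\D_1$.

\subsection*{Step 1: Removing One Stream}

We apply Lemma~\ref{lem:overlap} to $\sqrt2\,\by\in\mathbb R^{2M}$, conditionally on $\bH$, and get $\E[(\bn\cdot\bn'-\rho)^2]\le10/\sqrt{2M}$. Let $\delta_a$ be the mean of $|\bn\cdot\tilde\bn-\rho|$ given $\D$ and $S=a$. It is also the mean of $|\bn\cdot\bn'-\rho|$ given $\D$ and the event $S=S'=a$, which has conditional probability $\pi(a)^2$. By Cauchy--Schwarz,
\begin{align*}
\big(\E|\bn\cdot\tilde\bn-\rho|\big)^2
=\Big(\E\sum_a\pi(a)\delta_a\Big)^2
\le|\setO|\,\E\sum_a\pi(a)^2\delta_a^2
\le|\setO|\,\E[(\bn\cdot\bn'-\rho)^2]\to0 .
\end{align*}
Since $\rho_1=\E[\bn\cdot\tilde\bn\mid\D_1]$ and $\rho$ is a function of $\D_1$, it follows that
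\begin{align}\label{eq:conc}
\E|\rho_1-\rho|\to0\quad\text{and}\quad\E|\bn\cdot\tilde\bn-\rho_1|\to0 .
\end{align}

Knowing $\D_1$ is the same as knowing the two pairs $(\by-\bh S,\bH_-)$ and $(\bh,S)$. The second pair is independent of $(\bn,\by-\bh S,\bH_-)$, so the law of $\bn$ given $\D_1$ depends on the first pair only. Hence $(\bn,\tilde\bn,\mb m)$, $\bh$, and $S$ are independent. In particular,
\begin{align}\label{eq:Z}
\bh^\He\mb m=\sqrt{\rho_1}\,Z,
\end{align}
where $Z\sim\CN(0,1)$ and $S,\rho_1,Z$ are independent. (If $\rho_1=0$, draw $Z$ separately.) Let $\mb W=(W_a)_{a\in\setO}$ be the posterior of $S$ given $\rho_1$ and the scalar observation $\sqrt{\rho_1}\,S+Z$.

\subsection*{Step 2: The Marginal Is That of an AWGN Channel}

We show that
\begin{align}\label{eq:marg}
\E\|\bm\pi-\mb W\|_1\to0 .
\end{align}
For $c\in\C$, define
\begin{align*}
\Lambda_c=\E\big[e^{2\re(c^*\bh^\He\bn)-|c|^2\|\bh\|^2}\bigm|\D_1\big],\qquad
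L_c(\mb v)=e^{2\re(c^*\bh^\He\mb v)-|c|^2\,\mb v\cdot\mb v}.
\end{align*}
Changing the first symbol from $S$ to $S+c$, with the other symbols held fixed, multiplies the likelihood by $\exp(\|\bn\|^2-\|\bn-c\bh\|^2)$. This is the integrand of $\Lambda_c$. Bayes' rule and \eqref{eq:Z} therefore give the exact formulas
\begin{align}\label{eq:bayes}
\frac{\pi(a)}{\pi(S)}=\frac{p_a}{p_S}\,\Lambda_{a-S},\qquad
\frac{W_a}{W_S}=\frac{p_a}{p_S}\,L_{a-S}(\mb m).
\end{align}
Both vectors of ratios have sum at least one, so normalizing them at most doubles their $\ell_1$-distance. As $a-S$ takes finitely many values, it suffices to prove $\E|\Lambda_c-L_c(\mb m)|\to0$ for each fixed $c$. Write $L=L_c$ and $\lambda=2|c|^2$.

For every fixed $\mu>0$, we have $\E e^{\mu\,\bn\cdot\bn}=(1-\mu/M)^{-M}\to e^\mu$. By convexity, this expectation also bounds $\E e^{\mu\,\bn\cdot\tilde\bn}$ and $\E e^{\mu\rho_1}$. The exponentials of these three variables are thus uniformly integrable for large $M$.

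Integration over $\bh$ gives $\E[L(\mb u)L(\mb v)]=e^{\lambda\,\mb u\cdot\mb v}$ for fixed $\mb u$ and $\mb v$. By the independence in Step~1,
\begin{align*}
\E\big[\big(\E[L(\bn)\mid\D_1]-L(\mb m)\big)^2\big]
&=\E\big[L(\bn)L(\tilde\bn)-2L(\bn)L(\mb m)+L(\mb m)^2\big]\\
&=\E\big[e^{\lambda\,\bn\cdot\tilde\bn}-2e^{\lambda\,\bn\cdot\mb m}+e^{\lambda\rho_1}\big]\\
&\le\E\big[e^{\lambda\,\bn\cdot\tilde\bn}-e^{\lambda\rho_1}\big]\to0 .
\end{align*}
The inequality is Jensen's, applied with $\E[\bn\cdot\mb m\mid\D_1]=\rho_1$. The limit follows from \eqref{eq:conc} and uniform integrability. Finally,
\begin{align*}
\E\big|\Lambda_c-\E[L(\bn)\mid\D_1]\big|
\le\E\Big[L(\bn)\,\big|e^{|c|^2(\bn\cdot\bn-\|\bh\|^2)}-1\big|\Big]\to0 .
\end{align*}
Here, $\E[L(\bn)^2]=\E e^{\lambda\,\bn\cdot\bn}$ is bounded. The other factor tends to zero in $L^2$ by uniform integrability, because $\bn\cdot\bn$ and $\|\bh\|^2$ both tend to one in probability. This proves \eqref{eq:marg}.

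\subsection*{Step 3: The Noise Variance Is a Fixed Point}

Let $\bar\bs=\E[\bs\mid\D]$, so that $\bn-\hat\bn=\bH(\bar\bs-\bs)$. Take the inner product of this identity with $\phi(\rho)\bn$, where $\phi$ is a bounded continuous real function, and average. We have $\E[\bn\cdot\hat\bn\mid\D]=\rho$. Moreover, $\rho$ does not depend on the labeling of the streams, so all $K$ streams contribute equally. Thus
\begin{align}\label{eq:energy}
\E\big[\phi(\rho)(\|\bn\|^2/M-\rho)\big]=\frac KM\,\re\E\big[\phi(\rho)\,\bn^\He\bh\,(\bar s_1-S)\big].
\end{align}
In \eqref{eq:energy}, replace $\|\bn\|^2/M$ by $1$, $\rho$ by $\rho_1$, and $\bar s_1$ by $\hat S=\sum_aaW_a$. This changes both sides by $o(1)$. Indeed, $\rho$, $\rho_1$, and $\bn^\He\bh$ are bounded in $L^2$. By \eqref{eq:conc} and \eqref{eq:marg}, $\rho-\rho_1$ tends to zero in $L^1$, and the bounded variables $\phi(\rho)-\phi(\rho_1)$ and $\bar s_1-\hat S$ tend to zero in $L^2$.

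On the right side, every factor other than $\bn$ is a function of $\D_1$. We may therefore replace $\bn^\He\bh$ by $\mb m^\He\bh=\sqrt{\rho_1}\,Z^*$, and obtain
\begin{align}\label{eq:scalar}
\E[\phi(\rho_1)(1-\rho_1)]=\beta\,\re\E\big[\phi(\rho_1)\sqrt{\rho_1}\,Z^*(\hat S-S)\big]+o(1).
\end{align}
Let $\mmse(x)$ be the MMSE of $S$ given $\sqrt x\,S+Z$. It is continuous on $[0,\infty)$ and equals $\Psi(1/x)$ for $x>0$. Given $\rho_1$, the error $\hat S-S$ is orthogonal to $\sqrt{\rho_1}\,S+Z$ and to $\hat S$. Hence
\begin{align*}
\E[Z^*(\hat S-S)\mid\rho_1]=\sqrt{\rho_1}\,\E[S^*(S-\hat S)\mid\rho_1]=\sqrt{\rho_1}\,\mmse(\rho_1).
\end{align*}
With $g(x)=1-x-\beta x\mmse(x)$, relation \eqref{eq:scalar} now reads $\E[\phi(\rho_1)g(\rho_1)]\to0$. The choice $\phi=\arctan g$ shows that $g(\rho_1)\to0$ in probability.

The function $g$ is continuous, $g(0)=1$, and $g(x)\le1-x$. So $\rho_1$ approaches, in probability, the zero set of $g$, which is a compact subset of $(0,1]$. The reciprocals of these zeros are exactly the solutions of \eqref{eq:fp}. Take $\hat\sigma^2=1/\rho_1$, and $\hat\sigma=1$ on the event $\rho_1=0$, whose probability vanishes. Outside this event, $\mb W=\mb w(S+\hat\sigma Z,\hat\sigma^2)$, so \eqref{eq:marg} completes the proof. \qed

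\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The map $x\mapsto N_0+\beta\Psi(x)$ is continuous, nondecreasing, and bounded by $\sigma_1^2$. Its iterates $\sigma_t^2$ therefore decrease to a fixed point, which must be $\sigma_\star^2$.

By symmetry, take $\ell=1$. By Theorem~\ref{thm:cse} and exchangeability, $(s_1,z_1^t,\theta_t)$ converges in law to $(S,S+\sigma_tZ,\sigma_t^2)$, where $\sigma_t=\gamma_t>0$. The hard decision is locally constant in $(z,\theta)$ except at ties. For $\theta=\sigma_t^2$, ties occur only on finitely many lines in $\C$, which $S+\sigma_tZ$ avoids almost surely. Hence $\Pr[\dot s_1^t\ne s_1]\to P_{\mathrm e}(\sigma_t^2)$, and this tends to $P_{\mathrm e}(\sigma_\star^2)$ as $t\to\infty$.

If $N_0>0$, Theorem~\ref{thm:io} shows that $(s_1,\bm\pi_1)$ converges in law to $(S,\mb w(S+\sigma_\star Z,\sigma_\star^2))$. The IO error rate $1-\E\max_a\pi_1(a)$ thus tends to $P_{\mathrm e}(\sigma_\star^2)$. If $N_0=0$, then $\sigma_\star=0$. The IO error rate is at most that of LAMA for every $t$, so it tends to $0=P_{\mathrm e}(0)$. This proves \eqref{eq:ser}.

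Let $\bm\delta_a$ be the indicator vector of $a$, and put $R(\sigma^2)=\E\|\bm\delta_S-\mb w(S+\sigma Z,\sigma^2)\|^2$. With $R(0)=0$, this function is continuous on $[0,\infty)$. Since $\bm\pi_1=\E[\bm\delta_{s_1}\mid\by,\bH]$, orthogonality gives
\begin{align*}
\E\|\mb w(z_1^t,\theta_t)-\bm\pi_1\|^2=\E\|\bm\delta_{s_1}-\mb w(z_1^t,\theta_t)\|^2-\E\|\bm\delta_{s_1}-\bm\pi_1\|^2 .
\end{align*}
The upper limit of the right side is at most $R(\sigma_t^2)-R(\sigma_\star^2)$; for $N_0=0$, simply drop the last term. Letting $t\to\infty$ proves \eqref{eq:soft}. \qed

\section{Proof of Corollary~\ref{cor:regimes}}\label{app:regimes}

The function $u(x)=x-\beta\Psi(x)$ satisfies $u(0)=0<N_0$ and tends to infinity, so $u(x)=N_0$ has a solution. Suppose that it has two, $x_1<x_2$. The maximum of $u$ on $[0,x_2]$ is at least $N_0$ and is attained at an interior point; if it equals $N_0$, take $x_1$. Likewise, the minimum of $u$ on $[x_1,\infty)$ is at most $N_0$ and is attained at an interior point. At both points, $\beta\Psi'=1$. Hence $\beta\ge\beta^{\min}_\setO$ and $N_0^{\min}(\beta)\le N_0\le N_0^{\max}(\beta)$, which contradicts each of the three hypotheses. \qed

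\section{Proof of Corollary~\ref{cor:sparse}}\label{app:sparse}

It suffices to prove Theorem~\ref{thm:io} along every sequence on which both $K$ and $\Gamma\le K$ tend to infinity. In Appendix~\ref{app:io}, relations \eqref{eq:conc} and \eqref{eq:energy} and the independence in Step~1 remain valid, because the columns of $\bH$ are still i.i.d.

Let $J$ be the active set of $\bh$. Then $|J|\to\infty$ in probability. Given $|J|=k\ge1$, the set $J$ is uniformly distributed and independent of $(\bn,\tilde\bn,\mb m)$. Keep $\rho$ as it is, but redefine
\begin{align*}
\mb u\cdot\mb v=\frac1{|J|}\sum_{j\in J}\re(u_j^*v_j),\qquad \rho_1=\mb m\cdot\mb m,
\end{align*}
with the value zero if $J$ is empty. The entries of $\bn$, $\tilde\bn$, and $\mb m$ have fourth moments at most $2$. By the variance bound for sampling without replacement, the redefinition changes $\bn\cdot\tilde\bn$ and $\rho_1$ by at most $\sqrt{2/k}$ in $L^2$, given $|J|=k$. So \eqref{eq:conc} still holds, and its second part also holds given $|J|=k$ for any $k\to\infty$.

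Given $J$, we have $\bh^\He\mb v\sim\CN(0,\mb v\cdot\mb v)$ for fixed $\mb v$. Thus \eqref{eq:Z} holds, and Step~2 applies conditionally on $|J|=k$, with $k$ in place of $M$. Since $\|\bm\pi-\mb W\|_1\le2$, this gives \eqref{eq:marg} unconditionally. The part of Step~3 that follows \eqref{eq:energy} is unchanged.

For the second assertion, repeat Appendix~\ref{app:main} with (A3) in place of Theorem~\ref{thm:cse}. \qed

\end{document}
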